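# SEPARATION OF A SUBSPACE-SPARSE SIGNAL AT THE INCOHERENCE THRESHOLD: UNIVERSALITY AND THE COST OF VERIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace Base Pursuit (SBP) recovers every $k$-subspace-sparse signal when the mutual subspace incoherence satisfies $\mu<1/(2k-1)$, which is easy to check. We study the case of equality, for each fixed $k\ge2$ and subspaces of unrestricted dimension. There, the signals that SBP does not recover uniquely can encode any system of quadratic equations in the unit ball. Deciding whether such a signal exists is complete for the existential theory of the reals. It is NP-hard even to tell whether SBP fails at sparsity $k$ or succeeds up to sparsity $m^{1-\epsilon}$, where $m$ is the number of subspaces. We also give a test that certifies recovery at the threshold, in quasi-polynomial time if the null space property holds with a constant margin. Under the Exponential Time Hypothesis, its running time is essentially optimal.

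***Index Terms***— subspace sparse, subspace incoherence, null space property, verifiable conditions, computational complexity.

## 1. INTRODUCTION

Many separation problems ask for the decomposition of an observation $y\in\mathbb R^d$ into components from a few of the subspaces $S_1,\dots,S_m$. Ganesh, Zhou and Ma [1] proposed the convex program

$$\min\sum_{i=1}^m\|y_i\|\quad\text{subject to}\quad y=\sum_{i=1}^m y_i,\quad y_i\in S_i,\tag{1}$$

called Subspace Base Pursuit (SBP). In orthonormal bases it is the $\ell_2/\ell_1$ program of [2, 3]. Seeking a guarantee that is cheap to verify, they proved that SBP recovers all signals with at most $k$ nonzero components if the mutual subspace incoherence obeys

$$\mu<\mu_k\doteq\frac1{2k-1}.\tag{2}$$

The constant is sharp, since $2k$ lines with incoherence $\mu_k$ can be dependent [4]. For fixed $k$, however, that obstruction is easy to detect. One may therefore hope for an efficient condition that goes beyond (2) whenever SBP actually performs well.

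Refined verifiable conditions appear in [5, 6], and [6] also bounds the reach of its own conditions. The closest published lower bound we know is due to Tillmann and Pfetsch [7], who proved that computing the null space constant is NP-hard. Weed [8] proved hardness of approximation for the restricted isometry property. Both results need $k$ to grow. For fixed $k$, restricted isometry can be checked by enumeration, also for blocks. For a dictionary of unit atoms, uniform recovery itself is decided by $2^k\binom mk$ linear programs.

In this paper we show that for subspaces, verification becomes hard as soon as "$<$" in (2) is replaced by "$=$". This happens for every fixed $k\ge2$, for instance at $k=2$ and $\mu=1/3$, provided the subspace dimensions may grow. The exact problem is complete for the existential theory of the reals (Section 3). Unless P = NP, every polynomial-time sufficient condition fails to certify sparsity $k$ on some arrangement with $\mu=\mu_k$ on which SBP works up to sparsity $m^{1-\epsilon}$ (Section 4). Under the Exponential Time Hypothesis, the same holds even if the null space constant of that order is below any prescribed positive number. Section 5 gives a test whose running time nearly matches these lower bounds.

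Encoding quadratic equations by a rank-one condition is standard [9]. Our gap amplification borrows the square-root scaling of birthday repetition [10] and the use of tensor powers from [11]. Our test is similar in spirit to the reweighting method of [12]. The main new step is to impose a rank-one condition without raising the incoherence above $\mu_k$ by any amount.

## 2. CRITICAL ARRANGEMENTS

Let $\pi_i$ be the orthogonal projection onto $S_i$. The mutual subspace incoherence is $\mu=\max_{i\ne j}\|\pi_i\pi_j\|$. Throughout, $k\ge2$, and an arrangement is *$k$-critical* if $\mu=\mu_k$.

A *signal* is a tuple $(y_i)$ with $y_i\in S_i$. It is *$k$-sparse* if at most $k$ components are nonzero. SBP *recovers* it if it is the unique minimizer of (1) for $y=\sum_i y_i$, and *fails* on it otherwise. A *relation* is a nonzero tuple $h$ with $h_i\in S_i$ and $\sum_ih_i=0$. The *spark* is the least number of nonzero components of a relation.

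Write $\|h\|_\Lambda=\sum_{i\in\Lambda}\|h_i\|$. For a signal supported in $\Lambda$,

$$\sum_i\|y_i+h_i\|-\sum_i\|y_i\|\ \ge\ \|h\|_{\Lambda^c}-\|h\|_\Lambda,\tag{3}$$

with equality if $y_i=-h_i$ on $\Lambda$. Define the *null space constant*

$$\rho_K\doteq\sup\big\{\|h\|_\Lambda/\|h\|_{\Lambda^c}:\ h\text{ a relation},\ |\Lambda|\le K\big\}\in[0,\infty].$$

By (3) and compactness, SBP recovers all $K$-sparse signals if and only if $\rho_K<1$ [2].

The first lemma describes failure at the threshold. For $|\Lambda|=k$, consider the linear space

$$E_\Lambda\doteq\Big\{v:\ \sum_{i\in\Lambda}\pi_iv=k\mu v,\quad \pi_i\pi_lv=-\mu\,\pi_iv\ \text{ for distinct }i,l\in\Lambda\Big\}.$$

**Lemma 1.** Let the arrangement be $k$-critical.

(i) We have $\rho_k\le1$. If $\rho_k=1$, there are a set $\Lambda$ of size $k$, a unit vector $v\in E_\Lambda$ and a probability vector $(c_j)_{j\notin\Lambda}$ with $\sum_{j\notin\Lambda}c_j\pi_jv=\mu v$.

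(ii) Every $g\in E_\Lambda$ satisfies $\|\pi_jg\|\le\sqrt\mu\,\|g\|$ for all $j\in[m]$.

*Proof.* Scale a relation so that $\sum_i\|h_i\|=2k$. Then

$$\|h_i\|^2=-\sum_{j\ne i}\langle h_i,h_j\rangle\le\mu\|h_i\|\,(2k-\|h_i\|),$$

so $\|h_i\|\le 2k\mu/(1+\mu)=1$. Hence $\rho_k\le1$.

If $\rho_k=1$, some such relation has $\|h_i\|=1$ on a set $\Lambda$ of size $k$. Equality above gives $\langle h_i,h_j\rangle=-\mu\|h_j\|$ for $i\in\Lambda$ and $j\ne i$. Since $\|\pi_jh_i\|\le\mu$, equality in Cauchy–Schwarz gives

$$\|h_j\|\,\pi_jh_i=-\mu h_j .$$

Put $v=\sum_{i\in\Lambda}h_i$. For $i\in\Lambda$ we obtain $\pi_iv=(1-(k-1)\mu)h_i=k\mu h_i$, and so $0\ne v\in E_\Lambda$. For $j\notin\Lambda$ we obtain $\|h_j\|\pi_jv=-k\mu h_j$. Summing over $j\notin\Lambda$ and normalizing $v$ proves (i), with $c_j=\|h_j\|/k$.

For $g\in E_\Lambda$ and distinct $i,l\in\Lambda$, we have $\langle\pi_ig,\pi_lg\rangle=-\mu\|\pi_ig\|^2$. By symmetry the $k$ numbers $\|\pi_ig\|^2$ are equal. Their sum is $k\mu\|g\|^2$, so each is $\mu\|g\|^2$. For $j\notin\Lambda$,

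$$\|\pi_jg\|\le\frac1{k\mu}\sum_{i\in\Lambda}\|\pi_j\pi_ig\|\le\sqrt\mu\,\|g\|.\qquad\square$$

**Notation:** An arrangement is given by rational bases, and $L$ is the bit length of the input. Norms of vectors and tensors are Euclidean, and norms of operators are spectral. We identify a quadratic form with its symmetric matrix. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. The Exponential Time Hypothesis (ETH) implies that 3SAT with $N$ clauses has no deterministic $2^{o(N)}$-time algorithm [13].

## 3. UNIVERSALITY OF SUBSPACE BASE PURSUIT

We first turn the kernel of a quadratic form into the relations of a critical arrangement. A sign condition on the off-diagonal blocks keeps the incoherence at $\mu_k$.

**Lemma 2.** Let $Q$ be a rational positive semidefinite form on $(\mathbb R^r)^\Omega$, with $\Omega$ finite, and let $\eta\in(0,1]$ be rational. Suppose that each off-diagonal block either is zero or satisfies

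$$z^TQ_{\omega\omega'}z\le-\eta\|z\|^2\quad\text{for all }z.\tag{4}$$

Let $T\ge k$ be an integer. In time polynomial in $T$ and the bit length of $(Q,\eta)$, one can construct rational matrices $U_1,\dots,U_k$ and $W_{\omega,t}$ ($\omega\in\Omega$, $t\in[T]$), each with $r$ orthonormal columns, with the following properties. Their ranges form a $k$-critical arrangement, $U_1^TU_2=-\mu_kI$, and the relations are exactly the tuples

$$h_i=\frac1kU_i\bar w,\qquad h_{\omega,t}=-\frac1TW_{\omega,t}w_\omega,\qquad\text{where }0\ne w\in\ker Q,\quad\bar w=\sum_\omega w_\omega.\tag{5}$$

*Proof.* Put $\mu=\mu_k\le1/3$, $B=1+\operatorname{tr}Q$ and $\delta=\mu\eta/(TB^2)$. Every block of $Q$ has norm at most $B$. Therefore $0\preceq T\delta Q_{\omega\omega}\preceq\mu I$, and

$$D_\omega\doteq\frac T{T-1}\big((1-\mu)I-\delta Q_{\omega\omega}\big)\succ0.$$

For variables $u_i,w_{\omega,t}\in\mathbb R^r$, write $u=\sum_iu_i$ and $w_\omega=\sum_tw_{\omega,t}$. Define

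$$G=\mu\|u-\bar w\|^2+(1+\mu)\sum_i\Big\|u_i-\frac uk\Big\|^2+\sum_{\omega,t}\Big\|D_\omega^{1/2}\Big(w_{\omega,t}-\frac{w_\omega}T\Big)\Big\|^2+\delta Q(w).\tag{6}$$

This form is rational and positive semidefinite. Symmetric Gaussian elimination writes it as a sum of squares of rational linear forms with positive rational weights. Each weight $a/b=ab/b^2$ is a sum of $O(1+\log ab)$ rational squares, by the binary expansion of $ab$. In polynomial time we thus obtain rational matrices with

$$G=\Big\|\sum_iU_iu_i-\sum_{\omega,t}W_{\omega,t}w_{\omega,t}\Big\|^2.$$

The form $G$ vanishes exactly when all four terms in (6) vanish. This gives (5).

Now compare coefficients, using $(1+\mu)/k=2\mu$. We find $U_i^TU_i=W_{\omega,t}^TW_{\omega,t}=I$, together with $U_i^TU_l=-\mu I$ for $i\ne l$ and $U_i^TW_{\omega,t}=\mu I$. For $t\ne t'$,

$$W_{\omega,t}^TW_{\omega,t'}=\mu I-\frac{(1-\mu)I-T\delta Q_{\omega\omega}}{T-1}.$$

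This symmetric matrix has eigenvalues in $[-\mu,\mu]$, because $1-\mu=2(k-1)\mu$ and $T\ge k$.

Finally, for $\omega\ne\omega'$ we have $W_{\omega,t}^TW_{\omega',t'}=\mu I+\delta Q_{\omega\omega'}$. If $Q_{\omega\omega'}\ne0$, then (4) gives, for every unit vector $z$,

$$\|\mu z+\delta Q_{\omega\omega'}z\|^2\le\mu^2-2\mu\delta\eta+\delta^2B^2\le\mu^2.$$

So the incoherence is exactly $\mu$. $\square$

For the relation (5), the norms of the first $k$ components sum to $\sigma$ and those of the remaining components sum to $R$, where

$$\sigma\doteq\|\bar w\|\ \le\ R\doteq\sum_\omega\|w_\omega\|.\tag{7}$$

Each remaining component has norm at most $R/T$, and the spark is at least $T$.

We next arrange that equality in (7) encodes quadratic equations. A *system* $\mathcal F$ is a finite list of integer quadratic forms in $z_0,\dots,z_n$, with $n\ge2$ even, that includes the *circle forms*

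$$z_i^2+z_{i+1}^2-2z_0^2,\qquad i=1,3,\dots,n-1.$$

Let $\mathcal Z(\mathcal F)$ be the set of common real zeros with $z_0=1$. For a form $f$ and a matrix $X$, let $f[X]$ be the result of replacing each monomial $z_iz_j$, $i\le j$, by $X_{ij}$. Put $\Omega_0=[n]\times\{+,-\}$ and $\ell_{i,\pm}=e_0\pm e_i/4$.

**Lemma 3.** From a system $\mathcal F$ one can compute in polynomial time a rational positive semidefinite form $Q$ on $(\mathbb R^{n+1})^{\Omega_0}$ such that every off-diagonal block satisfies (4) with $\eta=1/(8n)$, and

$$\ker Q=\big\{(X\ell_\alpha)_{\alpha\in\Omega_0}:\ X=X^T,\ f[X]=0\text{ for all }f\in\mathcal F\big\}.\tag{8}$$

*Proof.* Put $a_i=w_{i,+}+w_{i,-}$ and $b_i=w_{i,+}-w_{i,-}$, with coordinates $a_{il},b_{il}$ for $0\le l\le n$. Define

$$Q_1=\sum_{1\le i<j\le n}\Big[(b_{ij}-b_{ji})^2+\tfrac12(a_{ii}-a_{ji})^2+\tfrac12(a_{ij}-a_{jj})^2+\tfrac1{4n}\|a_i-a_j\|^2\Big],$$

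$$\begin{aligned}Q_2=\sum_{i\text{ odd},\ j=i+1}\Big[&(b_{i0}-\tfrac14a_{ii})^2+(b_{j0}-\tfrac14a_{ij})^2+(b_{ij}-b_{ji})^2\\&+(b_{ii}+b_{jj}-\tfrac12a_{i0})^2+\tfrac12\sum_{l\in\{0,i,j\}}(a_{il}-a_{jl})^2\Big],\end{aligned}$$

and $Q^\circ=Q_1+2nQ_2$. Let $X(w)$ be the matrix with columns $a_1/2,\,2b_1,\dots,2b_n$. Then $Q^\circ(w)=0$ exactly when all the $a_i$ are equal, $X(w)$ is symmetric, and $f[X(w)]=0$ for the circle forms. In that case $w_\alpha=X(w)\ell_\alpha$.

To evaluate the off-diagonal blocks, substitute $w_\alpha=c_\alpha z$. Then $z^TQ^\circ_{\alpha\beta}z$ is half the coefficient of $c_\alpha c_\beta$; call it the $(\alpha,\beta)$ *entry*. We have $a_i=\xi_iz$ and $b_i=\tau_iz$, where $\xi_i=c_{i,+}+c_{i,-}$ and $\tau_i=c_{i,+}-c_{i,-}$. The $((i,+),(i,-))$ entry is the coefficient of $\xi_i^2$ minus that of $\tau_i^2$.

The form $Q_1$ becomes

$$\sum_{i<j}\Big[(\tau_iz_j-\tau_jz_i)^2+\Big(\frac{z_i^2+z_j^2}2+\frac{\|z\|^2}{4n}\Big)(\xi_i-\xi_j)^2\Big].$$

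For $i\ne j$, each of its four entries between $(i,\pm)$ and $(j,\pm)$ is at most

$$|z_iz_j|-\frac{z_i^2+z_j^2}2-\frac{\|z\|^2}{4n}\le-\frac{\|z\|^2}{4n}.$$

Its $((i,+),(i,-))$ entry is at most

$$\frac{n-1}2z_i^2-\frac12\sum_{j\in[n]\setminus\{i\}}z_j^2+\frac14\|z\|^2.\tag{9}$$

With $\zeta=z_0^2+z_i^2+z_j^2$, the summand of $Q_2$ for the pair $(i,j)$ becomes

$$\zeta(\tau_i^2+\tau_j^2)+\frac{4z_0^2+z_i^2+z_j^2}{16}\,\xi_i^2-\frac32\xi_iz_0(\tau_iz_i+\tau_jz_j)+\frac\zeta2(\xi_i-\xi_j)^2.$$

The terms in $\tau_i\tau_j$ have cancelled, which is the purpose of the circle forms. The entries between $(i,\pm)$ and $(j,\pm)$ are at most $-\zeta/2+\frac34|z_0z_j|\le0$. The $((i,+),(i,-))$ and $((j,+),(j,-))$ entries are at most $-\zeta/4$.

Thus, for every $i\in[n]$, the form $2nQ_2$ adds at most $-\frac n2(z_0^2+z_i^2)$ to (9), and the total is at most $-\|z\|^2/4$. Every off-diagonal entry of $Q^\circ$ is therefore at most $-\|z\|^2/(4n)$.

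Finally, let $Q_3(w)=\sum_{f\in\mathcal F}f[X(w)]^2$ and $Q=Q^\circ+Q_3/(8n\operatorname{tr}Q_3)$. The added term changes each entry by at most $\|z\|^2/(8n)$ and reduces the kernel to (8). $\square$

**Theorem 1.** Fix $k\ge2$. From a system $\mathcal F$ and an integer $T>k^2$ one can construct, in time polynomial in $T$ and the size of $\mathcal F$, a $k$-critical arrangement with rational orthonormal bases and spark at least $T$, with the following property. The $k$-sparse signals on which SBP fails are exactly

$$(\lambda_1U_1z,\ \dots,\ \lambda_kU_kz,\ 0,\dots,0),\qquad z\in\mathcal Z(\mathcal F),$$

where $U_1,\dots,U_k$ are the first $k$ bases and the $\lambda_i$ are nonzero and of one sign.

*Proof.* Apply Lemma 2 to the form of Lemma 3. Suppose that SBP fails on a signal with support $\Lambda$, where $|\Lambda|\le k$. Then some relation $h$ makes the left side of (3) nonpositive, so $\|h\|_\Lambda\ge(\sigma+R)/2$.

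If $\Lambda\ne[k]$, then $\Lambda$ misses one of the first $k$ indices, and

$$\|h\|_\Lambda\le\frac{k-1}k\sigma+\frac kTR<\frac\sigma2+\Big(\frac12-\frac1k\Big)R+\frac Rk=\frac{\sigma+R}2.$$

Hence $\Lambda=[k]$ and $\sigma=R$, and (3) holds with equality.

Since $\sigma=R$, all the vectors $w_\alpha=X\ell_\alpha$ are parallel. The $\ell_\alpha$ span $\mathbb R^{n+1}$, so the symmetric matrix $X$ has rank one. Write $X=szz^T$ with $s\ne0$ and $z\ne0$. Then $f(z)=0$ for all $f\in\mathcal F$. The circle forms force $z_0\ne0$, so we may take $z\in\mathcal Z(\mathcal F)$. Now $\bar w=2nsz$. Equality in (3) makes each $y_i$, $i\le k$, a negative multiple of $h_i=U_i\bar w/k$. The signal thus has the stated form.

Conversely, let $z\in\mathcal Z(\mathcal F)$ and $X=szz^T$. Then $w_{i,\pm}=s(1\pm z_i/4)z$. Since $|z_i|\le\sqrt2$, we have $\sigma=R$. Choose $s$ small and of sign opposite to the $\lambda_i$. Adding the relation (5) then leaves the objective in (1) unchanged, so SBP fails. $\square$

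For atoms, success depends only on the support and signs of the signal. Theorem 1 shows how different subspaces are. For example, $\mathcal F=\{z_1^2+z_2^2-2z_0^2,\ z_2^2\}$ has $\mathcal Z(\mathcal F)=\{(1,\pm\sqrt2,0)\}$. On the resulting rational arrangement, SBP recovers every rational $k$-sparse signal but not every real one.

**Theorem 2.** For each fixed $k\ge2$, it is $\exists\mathbb R$-complete to decide whether SBP fails on some $k$-sparse signal of a given $k$-critical arrangement.

*Proof.* Failure means that $\|h\|_\Lambda\ge\|h\|_{\Lambda^c}$ for some relation $h$ and some $|\Lambda|\le k$. With an auxiliary variable for each norm, this is an existential sentence of polynomial length.

Deciding whether integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete [14]. Given such polynomials, add a slack variable and the equation saying that the squares of all variables sum to one. Pair each variable $x$ with a new variable $x'$, and add $x^2+x'^2=2$. This is solvable for $x'$ because $|x|\le1$. Homogenizing gives a system $\mathcal F$ for which $\mathcal Z(\mathcal F)$ is nonempty exactly when the original instance is solvable. Now apply Theorem 1. $\square$

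## 4. LOWER BOUNDS FOR VERIFIABLE CONDITIONS

A sufficient condition need not decide recovery exactly, so Theorem 2 leaves room for conditions that accept all very good arrangements. We now bound the cost of such conditions.

We use Dinur's quasi-linear PCP theorem [15], combined with the degree reduction of [16]. It maps, in polynomial time, a 3SAT formula with $N$ clauses to one with $M\le N(\log N)^{O(1)}$ clauses in which every variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. If the original formula is unsatisfiable, every assignment violates a fixed positive fraction of the new clauses. By taking disjoint copies we may assume $M\ge N$.

Encode true as $+1$ and false as $-1$. For each clause, with literals $l_1,l_2,l_3$ of the form $\pm z_i$, introduce a new variable $x$ and the forms

$$(z_0-l_1)(z_0-l_2)-2z_0(z_0-x),\qquad (z_0-x)(z_0-l_3).$$

At sign vectors with $z_0=1$, they vanish exactly when $x=l_1\vee l_2$ and $x\vee l_3$ is true. Pad the number $n$ of variables to be even. Add the circle forms and the forms $z_i^2-z_0^2$ for all $i\in[n]$.

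The resulting system $\mathcal F$ has $N\le n\le N(\log N)^{O(1)}$. There are absolute constants $C_0,c_0>0$ such that:

- Each form involves at most three variables besides $z_0$, and the absolute values of its coefficients sum to at most 8.
- Each $z_i$ with $i\ge1$ occurs in at most $C_0$ forms.
- If the formula is satisfiable, then $\mathcal Z(\mathcal F)\ne\emptyset$. Otherwise at least $c_0n$ forms are nonzero at every point of $\{1\}\times\{\pm1\}^n$.

Let $\mathrm{Sym}^q\subseteq(\mathbb R^{n+1})^{\otimes q}$ be the space of symmetric tensors. Let $\partial_i$ denote contraction with $e_i$, that is, fixing one index to be $i$. On symmetric tensors the $\partial_i$ commute, and $\sum_{i=0}^n\|\partial_iV\|^2=\|V\|^2$.

**Lemma 4.** There is an absolute rational constant $c\in(0,1]$ with the following property. Suppose that the formula is unsatisfiable, that $1\le q\le\sqrt n$, and that $X\in\mathrm{Sym}^{q+1}$ satisfies $f(\partial)X=0$ for all $f\in\mathcal F$. Then the tensors $w_{i,\pm}=(\partial_0\pm\partial_i/4)X$ satisfy

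$$\sum_\alpha\|w_\alpha\|\ge\Big(1+\frac{cq}n\Big)\Big\|\sum_\alpha w_\alpha\Big\|.\tag{10}$$

*Proof.* We first show that every linear combination $V$ of $\partial_0X,\dots,\partial_nX$ obeys

$$\|\partial_jV\|^2\le\frac2q\|V\|^2,\qquad 0\le j\le n.\tag{11}$$

This is clear for $q=1$. Let $q\ge2$ and $\|V\|=1$. The squared entries of $V$ form an exchangeable probability distribution on $\{0,\dots,n\}^q$. Since $\partial_j^2V=\partial_0^2V$ for every $j$, the first two indices both equal $j$ with probability at most $1/(n+1)$. The number of indices equal to $j$ therefore has mean $\nu=q\|\partial_jV\|^2$ and second moment at most $\nu+q(q-1)/(n+1)\le\nu+1$. Thus $\nu^2\le\nu+1$, which gives (11).

Put $Z=\partial_0X$, so that $\sum_\alpha w_\alpha=2nZ$. We may assume $\|Z\|=1$. Let

$$\Delta_i=\tfrac12\big(\|w_{i,+}\|+\|w_{i,-}\|\big)-1\ge0.$$

Suppose that (10) fails, so that $\sum_i\Delta_i<cq$. We construct a sign vector that violates few forms.

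The set $I=\{i\in[n]:\Delta_i\le1\}$ misses at most $cq$ indices. For $i\in I$, write $\partial_iX=t_iZ+H_i$ with $H_i\perp Z$. Since $\|\partial_iX\|/4\le1+\Delta_i\le2$, we have $|t_i|\le8$. Also

$$\|w_{i,\pm}\|^2=(1\pm t_i/4)^2+\|H_i\|^2/16,$$

so the triangle inequality in the plane gives $1+\Delta_i\ge(1+\|H_i\|^2/16)^{1/2}$. Hence $\|H_i\|^2\le48\Delta_i$. With $s_i=(96\Delta_i/q)^{1/2}$, inequality (11) yields

$$\|\partial_jH_i\|\le s_i\ \text{ for all }j,\qquad\sum_{i\in I}s_i^2\le96c.$$

Set $t_0=1$, $H_0=0$, $s_0=0$ and $Y=\partial_0Z$. For $i\in I\cup\{0\}$ we have $\partial_iZ=\partial_0\partial_iX=t_iY+\partial_0H_i$. Using (11) for the remaining indices,

$$1=\sum_{i=0}^n\|\partial_iZ\|^2\le129n\|Y\|^2+192c+2c.$$

If $c\le1/388$, it follows that $\|Y\|^2\ge1/(258n)$.

For $i,j\in I\cup\{0\}$,

$$\|\partial_i\partial_jX-t_it_jY\|=\|t_j\partial_0H_i+\partial_iH_j\|\le8s_i+s_j.$$

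Let $\mathcal F_I$ consist of the forms whose variables all have indices in $I\cup\{0\}$. For $f\in\mathcal F_I$, the equation $f(\partial)X=0$ gives $|f(t)|\,\|Y\|\le72\max_is_i$, the maximum being over the variables of $f$. Therefore

$$\sum_{f\in\mathcal F_I}f(t)^2\le258n\cdot72^2\cdot96\,C_0\,c.$$

So only $O(cn)$ forms in $\mathcal F_I$ have $|f(t)|\ge1/48$. Here and below the implied constants are absolute.

Call $i\in[n]$ *good* if $i\in I$ and $|t_i^2-1|<1/48$. All but $O(cn)$ indices are good. Let $\hat t_i$ be the sign of $t_i$ for good $i$, and 1 for all other $i$, including $0$. Then $|\hat t_i-t_i|<1/48$ for good $i$.

All but $O(cn)$ forms involve only $z_0$ and good variables and also have $|f(t)|<1/48$. For each of these, $|f(\hat t)|<1/48+8\cdot3/48<1$, so the integer $f(\hat t)$ is zero. For small enough $c$, fewer than $c_0n$ forms are nonzero at $\hat t$. This contradicts unsatisfiability. $\square$

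**Theorem 3.** Fix $k\ge2$ and rationals $\epsilon,\rho\in(0,1)$, and write $K=\lfloor m^{1-\epsilon}\rfloor$. Consider $k$-critical arrangements of $m$ subspaces with $K>k$ and spark greater than $2K$.

(a) It is NP-hard to distinguish $\rho_k=1$ from $\rho_K<1$. Under ETH, this cannot be done in time $\exp(m^{\epsilon-\delta})\operatorname{poly}(L)$ for any $\delta>0$.

(b) Under ETH, $\rho_k=1$ cannot be distinguished from $\rho_K\le\rho$ in time $L^{(\log L)^{1-\delta}}$ for any $\delta>0$.

*Proof.* We may assume that the formula is large. Let $Q$ be the form that Lemma 3 gives for $\mathcal F$. Choose integers $p\ge1$, $1\le q\le\sqrt n$ and $T\ge k$.

Let $Q'$ have the blocks $Q_{\alpha\beta}\otimes I$, which act on the first factor of $(\mathbb R^{n+1})^{\otimes q}$. Put $\Omega=\Omega_0^p$. A *line* in $\Omega$ is obtained by fixing all coordinates but one. Define

$$Q''(w)=\sum_{\text{lines}}Q'(w|_{\text{line}}).$$

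An off-diagonal block of $Q''$ equals some $Q_{\alpha\beta}\otimes I$ with $\alpha\ne\beta$ if its two indices lie on a common line, and is zero otherwise. So Lemma 2 applies to $Q''$ with $\eta=1/(8n)$.

Restrict each resulting map $U_i$ and $W_{\omega,t}$ to $\mathrm{Sym}^q$. Restriction cannot increase the incoherence, and $U_1^TU_2=-\mu_kI$, so the arrangement remains $k$-critical. It has $m=k+T(2n)^p$ subspaces and spark at least $T$, and is constructed in time $(mn^q)^{O(1)}$. Its relations are those in (5) for which every $w_\omega$ is symmetric.

If the formula is satisfiable, take $z\in\mathcal Z(\mathcal F)$ and

$$w_\omega=\Big(\prod_{s=1}^p\langle\ell_{\omega_s},z\rangle\Big)z^{\otimes q}.$$

By (8), $w\in\ker Q''$. All the scalar factors are positive, so $\sigma=R$ and $\rho_k=1$.

Now suppose that the formula is unsatisfiable. Take a relation and restrict its $w$ to a line. Apply (8) for each value of the last $q-1$ tensor indices. This gives a tensor $X$ of order $q+1$, symmetric in its first two indices, whose contraction with $\ell_\alpha$ in the first index is $w_\alpha$. The $\ell_\alpha$ span $\mathbb R^{n+1}$ and the $w_\alpha$ are symmetric, so $X$ is also symmetric in its last $q$ indices. Hence $X\in\mathrm{Sym}^{q+1}$, and (8) gives $f(\partial)X=0$ for all $f\in\mathcal F$.

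Thus (10) holds on every line. Summing $w$ over one coordinate of $\Omega$ preserves the linear conditions on the lines in the other directions. After $p$ such summations we obtain

$$R\ge(1+cq/n)^p\,\sigma.\tag{12}$$

*(a)* Take $p=q=1$ and $T=k+\lceil(12n/c)^{1/\epsilon}/(2n)\rceil$. Then $m=O(n^{1/\epsilon})$, $m^\epsilon>12n/c$ and $m\le3nT$. Consequently $K<cT/4$, and the spark exceeds $2K$.

In the unsatisfiable case, (12) gives $R-\sigma\ge c\sigma/n$, and $R>\sigma$ because $R>0$. Each of the $n$ pairs $w_{i,+},w_{i,-}$ sums to $\bar w/n$, so it contributes at least $\sigma/n$ to $R$. It follows that

$$\max_\alpha\|w_\alpha\|\le\frac\sigma n+(R-\sigma)\le\frac2c(R-\sigma).$$

For $|\Lambda|\le K$ we get

$$\|h\|_{\Lambda^c}-\|h\|_\Lambda\ge R-\sigma-\frac{2K}T\max_\alpha\|w_\alpha\|\ge(R-\sigma)\Big(1-\frac{4K}{cT}\Big)>0.$$

So $\rho_K<1$. The reduction takes polynomial time, which proves NP-hardness. Moreover, $m^{\epsilon-\delta}=o(N)$, so the stated running time would contradict ETH.

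*(b)* Take $q=\lfloor\sqrt n\rfloor$ and $p=C\lceil\sqrt n\rceil$, where $C$ is a fixed integer with $2^{cC/2}\ge4/\rho$. Since $1+x\ge2^x$ on $[0,1]$, inequality (12) gives $\sigma\le\rho R/4$ in the unsatisfiable case.

Put $P=(2n)^p$ and $T=k+\lceil(8P/\rho)^{1/\epsilon}\rceil$. Then $K\le2PT^{1-\epsilon}\le\rho T/4$, so the spark exceeds $2K$. In the unsatisfiable case, for $|\Lambda|\le K$,

$$\frac{\|h\|_\Lambda}{\|h\|_{\Lambda^c}}\le\frac{\sigma+KR/T}{R-KR/T}\le\frac{\rho/2}{1-\rho/4}\le\rho.\tag{13}$$

Both $L$ and the construction time are at most $\exp(O(\sqrt n\log n))$. The stated running time would therefore solve 3SAT in time $2^{o(N)}$. $\square$

By (3) and Lemma 1, failure at the threshold is always a tie between minimizers. The hardness does not depend on this. For a rational $\theta\in[1/2,1)$, replace the first two terms of (6) by

$$\mu_k\|\theta u-\bar w\|^2+\frac{k(1-\mu_k\theta^2)}{k-1}\sum_i\Big\|u_i-\frac uk\Big\|^2.$$

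The same comparison of coefficients shows that the maps remain isometries and that the incoherence becomes $(1-k\mu_k\theta^2)/(k-1)$. This tends to $\mu_k$ as $\theta\to1$. In (5), the first $k$ components are multiplied by $1/\theta$.

A satisfiable formula now gives $\rho_k\ge1/\theta>1$, so some $k$-sparse signal is not a minimizer at all. For an unsatisfiable one, the bound in (13) becomes $(3\rho/4)/(1-\rho/4)\le\rho$. Thus part (b) also holds for strict failure, at fixed incoherences arbitrarily close to $\mu_k$.

## 5. A MATCHING TEST

Lemma 1 suggests a way to exclude a failing direction $v$ without finding it. We replace a vector correlated with $v$ by at most $m$ shorter vectors, one of which retains almost all of the inner product with $v$. After enough rounds, the vectors are too short for this to be possible.

---

**Algorithm 1** Branching test.

**Input:** A $k$-critical arrangement and a rational margin $\gamma\in(0,1)$.

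**Initialize:** $J=\big\lceil2\gamma^{-1}\lceil\log_2(4d)\rceil\big\rceil$, $\ \beta_s=(1-\gamma/2)^s$, $\ \tau=\min\{1/(2dJ),\ \gamma\beta_J/2\}$.

**For** each $\Lambda\subseteq[m]$ of size $k$:

1. Let $\Pi$ be the orthogonal projection onto $E_\Lambda$. Set $\mathcal G_0=\{\pm\Pi e_1,\dots,\pm\Pi e_d\}$ and $\mathcal G_1=\dots=\mathcal G_J=\emptyset$.
2. For $s=0,\dots,J-1$ and each $g\in\mathcal G_s$, search by the ellipsoid method for a rational $y$ with
$$\|\Pi y-g\|\le\tau,\qquad\mu^{-1}\|\Pi\pi_jy\|\le\beta_{s+1}\quad(j\notin\Lambda).\tag{14}$$
If the search fails, **reject**. Otherwise add the vectors $\mu^{-1}\Pi\pi_jy$, $j\notin\Lambda$, to $\mathcal G_{s+1}$.

**Output:** **Accept** if no search has failed.

---

**Theorem 4.** On a $k$-critical arrangement, Algorithm 1 accepts only if SBP recovers all $k$-sparse signals. It accepts whenever $\rho_k\le1-\gamma$. Its running time is $m^{O(k+\gamma^{-1}\log d)}\operatorname{poly}(L)$.

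*Proof.* Suppose that the algorithm accepts although $\rho_k=1$. Take $\Lambda$, $v$ and $(c_j)$ from Lemma 1. Some $g\in\mathcal G_0$ has $\langle g,v\rangle\ge1/\sqrt d$. Whenever $y$ satisfies (14),

$$\sum_{j\notin\Lambda}c_j\langle\mu^{-1}\Pi\pi_jy,v\rangle=\langle y,v\rangle=\langle\Pi y,v\rangle\ge\langle g,v\rangle-\tau.$$

By induction, some $g\in\mathcal G_J$ has $\langle g,v\rangle\ge1/\sqrt d-J\tau\ge1/(2d)$. But $\|g\|\le\beta_J\le1/(4d)$, a contradiction.

Now assume $\rho_k\le1-\gamma$, and let $g\in\mathcal G_s$. Then $g\in E_\Lambda$ and $\|g\|\le\beta_s$. By Lemma 1(ii), every relation satisfies

$$\Big|\sum_{j\notin\Lambda}\langle g,h_j\rangle\Big|=\Big|\sum_{i\in\Lambda}\langle\pi_ig,h_i\rangle\Big|\le(1-\gamma)\sqrt\mu\,\beta_s\,\|h\|_{\Lambda^c}.$$

By the Hahn–Banach theorem, there are $p_j\in S_j$, $j\notin\Lambda$, of norm at most $(1-\gamma)\sqrt\mu\,\beta_s$, such that $\sum_{j\notin\Lambda}\langle p_j,h_j\rangle=\sum_{j\notin\Lambda}\langle g,h_j\rangle$ for all relations. Put $p_i=\pi_ig$ for $i\in\Lambda$. The tuple $(p_i)$ is orthogonal to all relations, so it equals $(\pi_iy^*)$ for some $y^*\in\sum_iS_i$.

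The vector $y^*-g$ is orthogonal to $\sum_{i\in\Lambda}S_i\supseteq E_\Lambda$, so $\Pi y^*=g$. Lemma 1(ii) also gives $\|\Pi\pi_j\|\le\sqrt\mu$. Hence the convex, $\mu^{-1}$-Lipschitz function

$$\phi(y)=\max\Big\{\|\Pi y-g\|,\ \ \max_{j\notin\Lambda}\mu^{-1}\|\Pi\pi_jy\|-(1-\gamma)\beta_s\Big\}$$

satisfies $\phi(y^*)\le0$. The least positive eigenvalue of the rational matrix $\sum_i\pi_i$ is at least $2^{-\operatorname{poly}(L)}$, and $\sum_i\|\pi_iy^*\|^2\le m$. So $y^*$ lies in a ball about the origin of known radius $2^{\operatorname{poly}(L)}$.

The search minimizes $\phi$ over this ball to accuracy $\tau/2$ by the ellipsoid method [17]. It then rounds the result to a dyadic grid so that $\phi$ changes by at most $\tau/2$, and checks (14) exactly. The rounded point has $\phi(y)\le\tau\le\gamma\beta_s/2$, which implies (14). So no search fails.

On any input, the rounding keeps all bit lengths polynomial in $L$ and $1/\gamma$, regardless of $s$. Each search takes time polynomial in these quantities, and there are at most $2d\,m^{k+J}$ searches. $\square$

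For fixed $k$, Theorem 4 nearly matches both parts of Theorem 3. In part (b) we may take $\gamma=1-\rho$, and the running time is $L^{O(\log L)}$.

For part (a), suppose that $\rho_K<1$. Given a relation and a set $\Lambda$ of size $k$, enlarge $\Lambda$ by the $K-k$ largest remaining components. These carry at least the fraction $(K-k)/(m-k)$ of $\|h\|_{\Lambda^c}$, so

$$\rho_k\le1-\frac{2(K-k)}{m-k}.$$

With $K=\lfloor m^{1-\epsilon}\rfloor$, the running time is therefore $\exp(O(m^\epsilon\log m\log d))\operatorname{poly}(L)$. This is $\exp(m^{\epsilon+o(1)})$ when $L$ is polynomial in $m$, as it is for the instances constructed in part (a).

## 6. CONCLUSION

For every fixed $k\ge2$, the bound $\mu<1/(2k-1)$ of [1] marks the exact point where efficient verification of SBP ends, unless P = NP. Below it, recovery is automatic. At equality, deciding failure is $\exists\mathbb R$-complete, and it is NP-hard to distinguish failure from success at sparsity $m^{1-\epsilon}$. With a constant null space margin, certification at equality takes time $L^{(\log L)^{1\pm o(1)}}$, the lower bound being conditional on ETH. These are worst-case statements, proved with structured subspaces of growing dimension. They do not apply to random arrangements.

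## 7. REFERENCES

[1] A. Ganesh, Z. Zhou, and Y. Ma, "Separation of a subspace-sparse signal: Algorithms and conditions," in *Proc. IEEE ICASSP*, 2009.

[2] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," *IEEE Transactions on Signal Processing*, vol. 57, no. 8, 2009.

[3] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Transactions on Information Theory*, vol. 55, no. 11, 2009.

[4] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Transactions on Information Theory*, vol. 56, no. 7, 2010.

[5] E. Elhamifar and R. Vidal, "Block-sparse recovery via convex optimization," *IEEE Transactions on Signal Processing*, vol. 60, no. 8, 2012.

[6] A. Juditsky, F. Kılınç Karzan, A. Nemirovski, and B. Polyak, "Accuracy guaranties for $\ell_1$ recovery of block-sparse signals," *Annals of Statistics*, vol. 40, no. 6, 2012.

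[7] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Transactions on Information Theory*, vol. 60, no. 2, 2014.

[8] J. Weed, "Approximately certifying the restricted isometry property is hard," *IEEE Transactions on Information Theory*, vol. 64, no. 8, 2018.

[9] J. F. Buss, G. S. Frandsen, and J. O. Shallit, "The computational complexity of some problems of linear algebra," *Journal of Computer and System Sciences*, vol. 58, no. 3, 1999.

[10] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," in *Proc. IEEE Conference on Computational Complexity*, 2014.

[11] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor, "The power of unentanglement," *Theory of Computing*, vol. 5, 2009.

[12] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. ACM STOC*, 2017.

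[13] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *Journal of Computer and System Sciences*, vol. 63, no. 4, 2001.

[14] M. Schaefer, "Realizability of graphs and linkages," in *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[15] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, vol. 54, no. 3, 2007.

[16] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *Journal of Computer and System Sciences*, vol. 43, no. 3, 1991.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
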